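# Electing the Most Probable Without Knowing the Noise: Universality and PP-Hardness in Mallows' Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

When votes are noisy estimates of a true ranking, it is natural to elect the alternative most likely to be the best. Under Mallows' model, this is a Kemeny winner when the noise is very low and a Borda winner when it is very high. Elkind and Shah (UAI 2014) conjectured that the high-noise rule is nevertheless $\mathcal{NP}$-hard to compute. We prove their conjecture, and show that winner determination for this rule is $\mathcal{PP}$-complete, even with four voters. The result follows from a universality theorem: four votes can make the most probable winner follow any prescribed comparison of polynomials in a fixed reparametrization of the noise, up to an exponentially small tolerance, at all noise levels at once. The votes are constructed in polynomial time, even if the coefficients are given as answers to counting problems. It follows that finding an alternative that is most probable at *some* noise level is $\mathcal{PP}$-hard, and that no prior on the noise level removes this worst-case hardness.

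## 1 INTRODUCTION

In the approach to voting initiated by Condorcet [5], the alternatives have a true ranking, and each vote is a noisy copy of it. The standard description of the noise is Mallows' model [14]. It has a single parameter $\varphi\in(0,1)$: votes are nearly perfect as $\varphi\to0$, and nearly uniform as $\varphi\to1$. If only one alternative is to be chosen, the optimal choice is the one most likely to be first in the true ranking.

Young [21] observed that this choice depends on $\varphi$, and Procaccia et al. [17] made his analysis of the two extremes precise. At very low noise the optimal rule refines Kemeny's rule, and is $\mathcal{NP}$-hard to compute. At very high noise, the regime that motivates crowdsourcing applications, it refines the Borda count. Elkind and Shah [8] introduced a variant of the model with intransitive comparisons, in which both limiting rules run in polynomial time. For the original model they conjectured that the high-noise rule is $\mathcal{NP}$-hard. Since $\varphi$ is rarely known, they also proposed the *agnostic rule*, which returns every alternative that is most probable for some $\varphi$.

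This leaves two questions. How can the most probable winner vary between the two extremes? And is there any way of choosing the noise level that makes this winner easy to find?

The usual route to hardness does not answer the second question. It makes the Kemeny rankings dominate the likelihood, whereas at high noise all rankings contribute almost equally. Moreover, any fixed number of terms in the expansion of the likelihood around $\varphi=1$ can be computed in polynomial time. A reduction must therefore make an unbounded number of these terms agree *exactly* for two alternatives, and still control the first term that differs.

**Our Contribution:** We answer both questions through one construction. Given polynomials $P_1,\dots,P_k$ and a tolerance $2^{-N}$, we build in polynomial time a profile of four votes whose most probable winner is always one of $k$ designated alternatives. At every $\varphi\in(0,1)$, their likelihoods are ordered like the values $P_i(z(\varphi))$, whenever these differ by at least the tolerance. Here $z$ is a fixed monotone function, and the coefficients may be numbers of satisfying assignments of Boolean formulas (Theorem 1). This has three consequences.

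- Winner determination for the high-noise rule is $\mathcal{PP}$-complete, with hardness for every fixed even number of voters $n\ge4$ (Theorem 2). This proves the conjecture of Elkind and Shah. Unless the polynomial hierarchy collapses, this refinement of the Borda count is strictly harder than Kemeny's rule.
- For the same numbers of voters, finding any one winner of the agnostic rule is $\mathcal{PP}$-hard. So is finding the most probable winner under any prior on $\varphi$ (Theorem 3). Hardness holds even when one alternative is promised to be the unique winner at all noise levels.
- With four voters, the winner can follow any continuous prescription as $\varphi$ varies, up to any positive tolerance (Theorem 4).

The likelihood gaps in this construction are exponentially small. As a side result, we show that the dependence on the noise is not confined to near-ties. With unrestricted numbers of voters and alternatives, the posterior probabilities can approximate any continuous path, provided $\varphi$ stays away from $1$ (Theorem 5).

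## 2 RELATED WORK

Kemeny winner determination is $\Theta_2^p$-complete [10]. Dwork et al. [7] showed that Kemeny aggregation is hard with four voters, and Peters [16] and Madarasi [13] recently showed this for three. These results concern the most likely *ranking*, which does not depend on $\varphi$. For the most likely *winner*, hardness was shown by Procaccia et al. [17] and Azari Soufiani et al. [1], and Hughes et al. [11] studied sampling algorithms. The hardness results do not cover the limit $\varphi\to1$. To our knowledge, the conjecture of [8] has remained open. Our results on prescribed outcomes are in the spirit of those of McGarvey [15] for majority relations and Saari [18] for scoring rules.

Our exact cancellations come from an adaptation of the parity gadget of Cai, Fürer, and Immerman [4]. Curticapean [6] used their graphs to isolate individual terms in counting problems, and we use them for a similar purpose. Realizing sparse majority graphs with two voters per forest of stars is a known technique [7, 2]. The new ingredients are a description of the posterior in terms of points on a circle, and gadgets for this description whose errors are uniform over the entire range of $\varphi$.

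## 3 PRELIMINARIES

Let $A$ be a set of $m$ alternatives. A *profile* $\Pi$ is a list of $n$ rankings of $A$. Let $\Delta_{ab}$ be the number of votes that rank $a$ above $b$, minus the number that rank $b$ above $a$. The Kendall tau distance $d(\sigma,\sigma')$ counts the pairs on which two rankings disagree, and $d(\Pi,\sigma)$ is the total distance from $\sigma$ to the votes.

**The model.** The true ranking $\sigma^*$ is uniformly random. The votes are independent given $\sigma^*$, and each equals $\sigma$ with probability $\varphi^{d(\sigma,\sigma^*)}/Z_\varphi$, where $Z_\varphi$ does not depend on $\sigma^*$. The likelihood polynomial of $a$, and the posterior probability that $a$ is the best alternative, are
$$\Gamma_\varphi(a)=\sum_{\sigma:\,\sigma(1)=a}\varphi^{d(\Pi,\sigma)},\qquad p_\varphi(a)=\frac{\Gamma_\varphi(a)}{\sum_{b}\Gamma_\varphi(b)}.$$

**Voting rules.** Let $\mathrm{MLE}_\varphi(\Pi)=\arg\max_a\Gamma_\varphi(a)$. For a given profile, this set is constant for $\varphi$ close enough to $1$, and also for $\varphi$ close enough to $0$. These two sets are $\mathrm{MLE}_{\mathrm{Inacc}}(\Pi)$ and $\mathrm{MLE}_{\mathrm{Acc}}(\Pi)$, respectively. The agnostic rule returns $\mathrm{MLE}_{\mathrm{Ag}}(\Pi)=\bigcup_{\varphi\in(0,1)}\mathrm{MLE}_\varphi(\Pi)$. In [8], these rules carry the superscript $R$.

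**Counting.** Write $\#\Phi$ for the number of satisfying assignments of a 3CNF formula $\Phi$. An instance of *exact cover by 3-sets* (X3C) is a family of three-element subsets of a ground set. A solution is a subfamily that partitions the ground set. We use two known results.

**Fact** (Hunt et al. [12, Theorem 3.8]): A 3CNF formula $\Phi$ can be converted in polynomial time into an X3C instance with exactly $\#\Phi$ solutions.

**Fact** (Simon [19]; Fortnow and Reingold [9]): Given $\Phi$ and an integer $K$ in binary, deciding whether $\#\Phi\ge K$ is $\mathcal{PP}$-complete. Comparing two $\#\mathcal P$ functions is in $\mathcal{PP}$, and $\mathcal{PP}$ is closed under polynomial-time truth-table reductions.

A *counting polynomial* is a nonempty list of terms $(\tau,\Phi,j)$, where $\tau=\pm1$, $\Phi$ is a 3CNF formula, and $j\ge0$ is written in unary. It represents the polynomial $P(z)=\sum\tau\cdot\#\Phi\cdot z^j$. An integer polynomial with coefficients written in binary can be put in this form in polynomial time, by encoding the test "$x<c$" for the absolute value $c$ of each coefficient.

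## 4 THE UNIVERSALITY THEOREM

We reparametrize the noise by
$$t=\frac{1-\varphi^2}{1+\varphi^2},\qquad \lambda=\frac{6t^4}{\pi^4\,(1-t^2+2t^4/15)},\qquad z=z(\varphi)=\lambda^2 .$$
The denominator of $\lambda$ is positive and decreasing in $t\in[0,1]$, so $\lambda\le45t^4/\pi^4<1/2$. As $\varphi$ decreases from $1$ to $0$, $z$ increases continuously and strictly from $0$ to $(45/\pi^4)^2\in(1/5,1/4)$.

**Theorem 1.** *Given counting polynomials $P_1,\dots,P_k$ and a positive integer $N$ in unary, one can construct in polynomial time a profile $\Pi$ of four votes, with distinguished alternatives $a_1,\dots,a_k$, such that for every $\varphi\in(0,1)$:*

1. *$\mathrm{MLE}_\varphi(\Pi)\subseteq\{a_1,\dots,a_k\}$;*
2. *$\Gamma_\varphi(a_i)>\Gamma_\varphi(a_{i'})$ whenever $P_i(z(\varphi))\ge P_{i'}(z(\varphi))+2^{-N}$.*

The proof has four steps. We first express the posterior as an integral over points on a circle. We then build long *wires*, which transmit essentially one Fourier mode, and combine them into *parity gadgets*. Finally, we connect the gadgets so that symmetry cancels every term larger than those that count exact covers.

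### 4.1 FROM RANKINGS TO THE CIRCLE

A profile *realizes* an oriented graph $G$ on $A$ if $\Delta_{uv}=2$ for each arc $u\to v$, and $\Delta_{uv}=0$ for each nonadjacent pair. In that case $d(\Pi,\sigma)$ equals a constant plus twice the number of arcs that $\sigma$ reverses.

Give each vertex $v$ an independent uniform *position* $x_v\in[0,1)$, and rank the vertices by increasing position. This produces a uniformly random ranking $\sigma$. Let $s_{uv}=\operatorname{sgn}(x_v-x_u)$. As $\varphi^2=(1-t)/(1+t)$, the weight $\varphi^{d(\Pi,\sigma)}$ is proportional to
$$F_G(x)=\prod_{u\to v}(1+t\,s_{uv}).$$

Let $w$ be the function of period $1$ with $w(\theta)=1-2\theta$ on $[0,1)$. For distinct positions,
$$s_{uv}=w(x_v-x_u)+2(x_v-x_u).\tag{1}$$
Call a graph $H$ *balanced* if each vertex has equal in-degree and out-degree. When (1) is summed over the arcs of a balanced graph, the linear terms cancel. Since $F_H$ depends only on $\sum_{u\to v} s_{uv}$, it is *rotation invariant*: it does not change when the same number is added to all positions modulo $1$.

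**Lemma 1.** *Suppose $\Pi$ realizes a disjoint union of graphs, one of which consists of a balanced graph $H$ and one further arc $a\to b$. Let*
$$\Lambda=\frac{\mathbb E[F_H\,w(x_b-x_a)]}{\mathbb E[F_H]}.$$
*Then $p_\varphi(a)=\dfrac{1+t}{m(1+t\Lambda)}$, and $p_\varphi(v)<p_\varphi(a)$ for every other vertex $v$ of $H$.*

*Proof.* Conditioning on $x_v=0$ gives a uniform ranking among those with $v$ first. The other graphs in the union contribute the same factor with or without this conditioning. Hence, for $v$ in $H$,
$$p_\varphi(v)=\frac1m\cdot\frac{\mathbb E[F_H\,(1+ts_{ab})\mid x_v=0]}{\mathbb E[F_H\,(1+ts_{ab})]}.$$
By rotation invariance, $\mathbb E[F_H\mid x_u]=\mathbb E[F_H]$ for every vertex $u$. Thus $\mathbb E[F_H\,(x_b-x_a)]=0$, and by (1) the denominator is $(1+t\Lambda)\mathbb E[F_H]$. The numerator is at most $(1+t)\mathbb E[F_H]$. Since $F_H>0$, equality holds exactly when $x_v=0$ forces $s_{ab}=1$, that is, when $v=a$. □

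### 4.2 WIRES

Consider a balanced graph $H$ in which some vertices are designated as *terminals*. Its *kernel* is the integral of $F_H$ over the positions of the other vertices. Positive factors depending only on $t$ cancel in $\Lambda$, so we disregard them. Gluing graphs along terminals multiplies their kernels.

With two terminals $u,v$, the kernel is a periodic function of $\theta=x_v-x_u$, which we normalize to have mean $1$. Joining such graphs in series convolves their kernels, and so multiplies their Fourier coefficients. We write $e(\theta)=\exp(2\pi\mathrm i\theta)$.

We use two kinds of *link* from $u$ to $v$. Both are directed cycles.

- A *square* consists of a directed path of three arcs from $u$ to $v$, and the arc $v\to u$.
- A *hexagon* consists of a directed path of three arcs from $u$ to $v$, and another from $v$ to $u$.

Fix an even integer $L\ge10$. A *plain wire with exponent $j$* is a series of $L+2j$ hexagons. A *skew wire* is a series of $L+1$ hexagons and one square, where the square is neither first nor last. Put
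$$\varepsilon=\lambda^L,\qquad \mu=\frac{\lambda t}{\pi(1-t^2/3)}.$$
Then $\varepsilon\le2^{-L}$. Also $\lambda^3\le\mu\le1$, because $\lambda^2\le t/4\le t/\pi$.

Throughout this section, $O(\cdot)$ hides only absolute constants. In particular, **all estimates are uniform in $\varphi\in(0,1)$**, in the positions, and in the exponents.

**Lemma 2.** *A plain wire with exponent $j$ has kernel $1+\varepsilon c$, and a skew wire has kernel $1+\varepsilon\tilde c$, where*
$$c(\theta)=z^j\sum_{\alpha=\pm1}e(\alpha\theta)+O(2^{-L}),\qquad
\tilde c(\theta)=\mu\Big[\sum_{\beta=\pm1}\Big(-\mathrm i\beta-\frac t\pi\Big)e(\beta\theta)+O(2^{-L})\Big].$$

*Proof.* By rotation invariance, we may compute the kernel of a link at $x_u=0$ and $x_v=\theta\in(0,1)$. The three-arc path from $u$ to $v$ contributes $1+t$ times
$$\int_0^1\big(1+t(2y-1)\big)\big(1+t\operatorname{sgn}(\theta-y)\big)\,dy=1-t(1-2\theta)-2t^2\theta(1-\theta).$$
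Up to normalization, this is the kernel of the square. In the same way, the path from $v$ to $u$ contributes $1-t$ times $1+t(1-2\theta)-2t^2\theta(1-\theta)$. Multiplying the two, we find that the kernel of the hexagon is proportional to
$$1-t^2+4t^4\theta^2(1-\theta)^2 .$$

The functions $1-2\theta$, $\theta(1-\theta)$ and $\theta^2(1-\theta)^2$ have means $0$, $1/6$ and $1/30$. Their Fourier coefficients at a frequency $\nu\ne0$ are $1/(\pi\mathrm i\nu)$, $-1/(2\pi^2\nu^2)$ and $-3/(2\pi^4\nu^4)$. After normalization, the coefficients of the two links at $\nu\neq0$ are therefore
$$\text{square: }\ \frac{\mu}{\lambda}\Big(\frac{\mathrm i}{\nu}+\frac{t}{\pi\nu^2}\Big),\qquad\text{hexagon: }\ -\frac{\lambda}{\nu^4}.\tag{2}$$
So the plain wire has coefficients $\varepsilon z^j\nu^{-4L-8j}$, and the skew wire has coefficients $\varepsilon\mu\,\nu^{-4L-4}\big(-\mathrm i/\nu-t/(\pi\nu^2)\big)$. The frequencies $\pm1$ give the main terms, and the others are bounded using $\sum_{|\nu|\ge2}\nu^{-4L}=O(2^{-L})$. □

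### 4.3 PARITY GADGETS

The role of a Boolean variable will be played by an ordered *triple* of vertices $U=(u_1,u_2,u_3)$. Define
$$\psi(U)=\sin2\pi(x_{u_2}-x_{u_1})+\sin2\pi(x_{u_3}-x_{u_2})+\sin2\pi(x_{u_1}-x_{u_3}).$$
The three summands are orthogonal, so $\mathbb E[\psi(U)^2]=3/2$. For a function $f(\xi,\xi')$, let
$$\operatorname{Alt}_U f=\sum_{\rho\in S_3}\operatorname{sgn}(\rho)\,f(x_{u_{\rho(1)}},x_{u_{\rho(2)}}).$$
This is zero if $f$ is symmetric, and also if $f$ depends on only one argument. For $f=\sin2\pi(\xi'-\xi)$, it equals $2\psi(U)$.

A *gadget* on three disjoint triples $U^1,U^2,U^3$ has a sign $\tau=\pm1$ and an exponent $j\ge0$. For each of the $108$ tuples $(\rho_1,\rho_2,\rho_3)\in S_3^3$ whose signs multiply to $\tau$, it has a new *center* vertex. For $r=1,2,3$, a plain wire runs from this center to $u^r_{\rho_r(1)}$, and a skew wire runs from it to $u^r_{\rho_r(2)}$. The plain wires to $U^1$ have exponent $j$, and the others have exponent $0$. The terminals of the gadget are the nine vertices of the triples. Let
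$$\delta=128\,\mu^3\varepsilon^6 .$$

**Lemma 3.** *The kernel of a gadget is $S+\tau D$, where exchanging two positions within any one triple leaves $S$ unchanged and negates $D$. Moreover,*
$$S=1+O(2^{-L}),\qquad D=\delta\big[z^j\,\psi(U^1)\psi(U^2)\psi(U^3)+O(2^{-L})\big].$$

*Proof.* Consider a center whose plain wires end at positions $\xi_1,\xi_2,\xi_3$, and whose skew wires end at $\xi'_1,\xi'_2,\xi'_3$. It contributes the factor
$$h=\int_0^1\prod_{r=1}^3\big(1+\varepsilon c_r(\xi_r-y)\big)\big(1+\varepsilon\tilde c(\xi'_r-y)\big)\,dy,$$
with $c_r$ and $\tilde c$ as in Lemma 2. Let $g_+$ and $g_-$ be the products of these factors over the tuples of sign $+1$ and $-1$. Both are positive and equal to $1+O(\varepsilon)$. A transposition within a triple interchanges them. Thus $S=(g_++g_-)/2$ and $D=(g_+-g_-)/2$ have the stated symmetries, and $S$ satisfies the stated estimate.

To estimate $D$, let $\operatorname{Alt}$ apply $\operatorname{Alt}_{U^r}$ to the arguments $(\xi_r,\xi_r')$, for all three values of $r$. Then $\log g_+-\log g_-=\operatorname{Alt}\log h$, and the mean value theorem gives
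$$D=\tfrac12\,(1+O(\varepsilon))\operatorname{Alt}\log h.\tag{3}$$

Temporarily replace the six occurrences of $\varepsilon$ in $h$ by separate variables. The six wire functions are $O(1)$, so $\log h$ is holomorphic and bounded on a polydisc whose radius is an absolute constant. Hence its Taylor terms of degree at least seven total $O(\varepsilon^7)$.

If a monomial omits one of the six variables, its coefficient does not depend on the endpoint of the corresponding wire, and is annihilated by $\operatorname{Alt}$. The only other monomial of degree at most six is the product of all six variables. Its coefficient is the joint cumulant $\kappa$ of the six wire functions, viewed as random variables in the uniform position $y$. Therefore
$$\operatorname{Alt}\log h=\varepsilon^6\operatorname{Alt}\kappa+O(\varepsilon^7).\tag{4}$$

The cumulant is multilinear, and is bounded by a constant times the product of the supremum norms of its arguments. By Lemma 2, up to an error $O(\mu^32^{-L})$, $\kappa$ equals
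$$z^j\mu^3\sum_{\alpha,\beta\in\{\pm1\}^3}\kappa_{\alpha\beta}\prod_{r=1}^3\Big(-\mathrm i\beta_r-\frac t\pi\Big)e(\alpha_r\xi_r+\beta_r\xi_r'),$$
where $\kappa_{\alpha\beta}$ is the joint cumulant of the six variables $e(-\alpha_ry)$ and $e(-\beta_ry)$. A term with $\alpha_r=\beta_r$ for some $r$ is symmetric in $(\xi_r,\xi'_r)$, and so is annihilated.

In each remaining term, $\kappa_{\alpha\beta}$ is the cumulant of three copies of $e(y)$ and three copies of $e(-y)$. Since
$$\log\mathbb E\exp\big(\gamma e(y)+\gamma'e(-y)\big)=\log\sum_{\ell\ge0}\frac{(\gamma\gamma')^\ell}{\ell!^2}=\gamma\gamma'-\frac{(\gamma\gamma')^2}4+\frac{(\gamma\gamma')^3}9-\cdots,$$
this cumulant is $3!\cdot3!/9=4$. The remaining sum thus factorizes over $r$. Its $r$-th factor is
$$2\sin2\pi(\xi'_r-\xi_r)-\frac{2t}{\pi}\cos2\pi(\xi'_r-\xi_r),$$
which $\operatorname{Alt}_{U^r}$ maps to $4\psi(U^r)$. Hence
$$\operatorname{Alt}\kappa=256\,\mu^3\big[z^j\psi(U^1)\psi(U^2)\psi(U^3)+O(2^{-L})\big].$$
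Finally, $\varepsilon/\mu^3\le\lambda^{L-9}=O(2^{-L})$, so the remainder in (4) is $\delta\cdot O(2^{-L})$. Substituting into (3) completes the proof. □

### 4.4 THE CONSTRUCTION

Convert the formula in each term of each $P_i$ into an X3C instance with the same number of solutions. Pad the instances so that all ground sets have the same size $3q$, with $q\ge1$. To do so, repeatedly add three new elements together with the one set consisting of them; this preserves the number of solutions.

For each $i$, we build a balanced graph $H_i$. Start with a *root* triple $R=(r_1,r_2,r_3)$. For each term $(\tau,\Phi,j)$ of $P_i$, add the following.

- New triples $V_1,\dots,V_{3q}$, one for each element of the term's X3C instance, and new triples $W_1,\dots,W_{3q-2}$. We write $W_0=R$ and $W_{3q-1}=V_{3q}$.
- A *chain* of gadgets on $(W_{\ell-1},V_\ell,W_\ell)$, for $\ell=1,\dots,3q-1$.
- A *set gadget* for each set of the instance, on the triples of its three elements.

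The first gadget of the chain has sign $\tau$ and exponent $j$. All other gadgets have sign $+1$ and exponent $0$. Lastly, join $r_2$ to a new vertex $b_i$ by a single hexagon. The graph $H_i$ is an arc-disjoint union of directed cycles, and so it is balanced.

Put $a_i=r_1$. Let $G$ be the disjoint union of the graphs $H_i$, together with the arcs $a_i\to b_i$.

**Lemma 4.** *A profile of four votes realizing $G$ can be constructed in polynomial time.*

*Proof.* Color the centers and the vertices of the triples black. Each link is an even cycle with terminals at odd distance, and each wire has an even number of links. The coloring therefore extends to a proper black and white coloring of $G$, in which each $b_i$ is white. Split the arcs into two classes according to the color of their tails.

A nonterminal vertex of a link has one incoming and one outgoing arc, so it is a leaf in each class. The only arcs with no such endpoint are the arcs $a_i\to b_i$ and the arcs joining the two terminals of a square. These arcs are pairwise vertex-disjoint, because no square lies at the end of its wire. Hence each component of each class consists of an arc $u\to v$, arcs from $u$ to a set $X$ of leaves, and arcs to $v$ from a set $X'$ of leaves. Either set may be empty.

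Order $X$ and $X'$ arbitrarily, and consider the two rankings
$$u\succ X\succ X'\succ v\qquad\text{and}\qquad \operatorname{rev}(X')\succ u\succ v\succ\operatorname{rev}(X).$$
They agree exactly on the arcs of the component. Concatenate the components in some order in the first vote, and in the opposite order in the second. These two votes realize one class, and two more realize the other. □

*Proof of Theorem 1.* Let $\Pi$ be the profile from Lemma 4. The first claim follows from Lemma 1. For the second, we estimate the quantity $\Lambda_i$ that Lemma 1 associates with $H_i$. Let $M$ be the largest number of gadgets in any $H_i$.

Integrate out the wires, the centers, and the last hexagon together with $b_i$. By (2), the convolution of $w$ with the kernel of the hexagon is $-(\lambda/\pi)\chi$, where
$$\chi=2\sum_{\nu\ge1}\frac{\sin2\pi\nu(x_{r_2}-x_{r_1})}{\nu^5}.$$
We have $|\chi|\le3$ and $\mathbb E[\chi\,\psi(R)]=1$, and exchanging the positions of $r_1$ and $r_2$ negates $\chi$. With $g$ ranging over the gadgets of $H_i$,
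$$\Lambda_i=-\frac\lambda\pi\cdot\frac{\mathbb E\big[\chi\prod_g(S_g+\tau_gD_g)\big]}{\mathbb E\big[\prod_g(S_g+\tau_gD_g)\big]}.\tag{5}$$
The numerator is the sum, over all sets $Y$ of gadgets, of
$$T_Y=\mathbb E\Big[\chi\prod_{g\in Y}\tau_gD_g\prod_{g\notin Y}S_g\Big].$$

Call $Y$ *admissible* if the root lies in an odd number of its gadgets, and every other triple lies in an even number. If $Y$ is not admissible, then exchanging the first two positions of an offending triple negates the integrand. In that case $T_Y$ is exactly zero.

Now let $Y$ be admissible. Each of $W_1,\dots,W_{3q-2}$ lies in just two gadgets, so $Y$ contains either all or none of each chain. By the condition at the root, it contains at least one chain. Each of the $3q$ element triples of that term lies in exactly one gadget of the chain, and so must lie in some set gadget of $Y$. Thus $|Y|\ge(3q-1)+q=4q-1$. The admissible sets of size $4q-1$ are exactly those consisting of one chain and one exact cover of the corresponding instance.

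Next we estimate the surviving terms. Below, $C\geq1$ denotes an absolute constant, which may increase from line to line. By Lemma 3, each $S_g$ and each $D_g/\delta$ is $O(1)$, and is within $O(2^{-L})$ of its main term. Replacing at most $M$ such factors by their main terms changes their product by at most $C^M2^{-L}$.

Suppose $Y$ comes from an exact cover for the term $(\tau,\Phi,j)$. The root lies in one gadget of $Y$, a further $6q-2$ triples lie in two, and the rest lie in none. Distinct triples have independent positions, so
$$T_Y=\delta^{4q-1}\big[\tau z^j(3/2)^{6q-2}+O(C^M2^{-L})\big].$$
Every larger $Y$ satisfies $|T_Y|\le C^M\delta^{4q}=\delta^{4q-1}\cdot O(C^M2^{-L})$. There are at most $2^M$ sets $Y$ in total. The numerator in (5) is therefore
$$\delta^{4q-1}(3/2)^{6q-2}\big[P_i(z)+O(C^M2^{-L})\big].$$

The denominator in (5) is $1+O(C^M2^{-L})$, and $|P_i(z)|\le2^M$. Choose $L$ to be a sufficiently large absolute even multiple of $M+N$. Then, for all $i$ and all $\varphi\in(0,1)$,
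$$\Lambda_i=-\omega\,\big(P_i(z)+E_i\big),\qquad|E_i|<2^{-N-1},$$
where $\omega=(\lambda/\pi)\,\delta^{4q-1}(3/2)^{6q-2}$ is positive and does not depend on $i$.

If $P_i(z)\ge P_{i'}(z)+2^{-N}$, then $\Lambda_i<\Lambda_{i'}$. Both lie in $[-1,1]$, so Lemma 1 gives $p_\varphi(a_i)>p_\varphi(a_{i'})$. The graph has $O(kM(L+j_{\max}))$ vertices, where $j_{\max}$ is the largest exponent, so the construction takes polynomial time. □

## 5 LIMITING VOTING RULES

We can now settle the conjecture of Elkind and Shah. Call a profile *stable* if the same alternative is the unique winner of $\mathrm{MLE}_\varphi$ for all $\varphi\in(0,1)$.

**Theorem 2.** *Deciding whether a given alternative belongs to $\mathrm{MLE}_{\mathrm{Inacc}}(\Pi)$ is $\mathcal{PP}$-complete. For every fixed even $n\ge4$, it is $\mathcal{PP}$-hard even on stable profiles of $n$ votes. The same holds for $\mathrm{MLE}_{\mathrm{Acc}}$.*

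*Proof.* Given $\Phi$ and $K$, apply Theorem 1 with $N=1$ and the constant polynomials
$$P_1=2\cdot\#\Phi,\qquad P_2=2K-1.$$
These differ by at least $1$. At every $\varphi$, the unique winner is $a_1$ if $\#\Phi\ge K$, and $a_2$ otherwise. Adding a ranking together with its reverse changes $d(\Pi,\cdot)$ by a constant, which extends the reduction to every even $n\ge4$.

For membership, let $J=n\binom m2$. Expand $\Gamma_\varphi(a)-\Gamma_\varphi(b)$ in powers of $1-\varphi$. The coefficients are integers, and their absolute values sum to at most $B=2^{J+1}m!$. If the polynomial is nonzero, its sign for $0<1-\varphi\le1/(2B)$ is that of its lowest nonzero coefficient. Hence $\mathrm{MLE}_{\mathrm{Inacc}}(\Pi)=\mathrm{MLE}_{\varphi_0}(\Pi)$ for $\varphi_0=1-2^{-\ell}$, where $\ell=\lceil\log_2 2B\rceil$ is polynomially bounded.

Now $2^{\ell J}\Gamma_{\varphi_0}(a)$ is a sum over rankings of nonnegative integers computable in polynomial time, and so is a $\#\mathcal P$ function. Whether $a$ wins is a conjunction of $m-1$ comparisons of such functions, which is in $\mathcal{PP}$. For $\mathrm{MLE}_{\mathrm{Acc}}$, expand in powers of $\varphi$ and use $\varphi_0=2^{-\ell}$. □

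In these profiles, $\sum_b\Delta_{ab}$ equals $2$ for $a\in\{a_1,a_2\}$ and is at most $0$ for all other alternatives. There are thus exactly two Borda winners, and all the difficulty lies in breaking one tie. By Toda's theorem [20], this task is not in the polynomial hierarchy unless the hierarchy collapses. In contrast, Kemeny winner determination lies in its second level.

## 6 THE AGNOSTIC RULE

One might hope to avoid hardness by estimating $\varphi$ from the votes, by averaging over it, or by letting the algorithm pick a convenient value. Hardness on stable profiles rules out all three options in the worst case.

**Theorem 3.** *For every fixed even $n\ge4$, each of the following tasks is $\mathcal{PP}$-hard, even on stable profiles of $n$ votes.*

1. *Find some member of $\mathrm{MLE}_{\mathrm{Ag}}(\Pi)$.*
2. *Find an alternative most likely to be the best when $\varphi$ is drawn, independently of the true ranking, from a prior on $(0,1)$. This holds for every prior.*

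*Conversely, $\mathrm{MLE}_{\mathrm{Ag}}(\Pi)$ can be computed on all profiles in polynomial time with a $\#\mathcal P$ oracle.*

*Proof.* On a stable profile, $\mathrm{MLE}_{\mathrm{Ag}}(\Pi)$ consists of the common winner. Under a prior, the posterior probability of $a$ is proportional to the average of $\Gamma_\varphi(a)/Z_\varphi^n$ over $\varphi$. The common winner uniquely maximizes this expression at each $\varphi$, and hence uniquely maximizes its average. Either task therefore decides the instances in Theorem 2.

For the converse, each coefficient of each likelihood polynomial is a $\#\mathcal P$ function. Given the coefficients, we must decide whether some $\varphi\in(0,1)$ satisfies $\Gamma_\varphi(a)\ge\Gamma_\varphi(b)$ for all $b$. Feasibility of a system of univariate integer polynomial inequalities is decidable in polynomial time [3]. □

We now turn from computing the winner to describing how it can vary with the noise.

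**Theorem 4.** *Let $f_1,\dots,f_k:[0,1]\to\mathbb R$ be continuous, and let $\eta>0$. There is a profile of four votes such that, for every $\varphi\in(0,1)$, all winners lie in $\{a_1,\dots,a_k\}$, and $\Gamma_\varphi(a_i)>\Gamma_\varphi(a_{i'})$ whenever $f_i(\varphi)\ge f_{i'}(\varphi)+\eta$.*

*Moreover, for every $k$ there is a profile of four votes over $k^{O(1)}$ alternatives on which the agnostic rule returns exactly $k$ winners.*

*Proof.* The map $z$ is a homeomorphism from $[0,1]$ onto a compact interval. By the Weierstrass theorem, each $f_i$ is uniformly within $\eta/3$ of a polynomial in $z$ with rational coefficients. Multiply these polynomials by a common denominator that is at least $3/\eta$, and apply Theorem 1 with $N=1$.

For the second claim, take $P_i(z)=10ikz-i^2$ and $N=1$. The value $z=i/(5k)$ is attained at some $\varphi\in(0,1)$. At that value, $P_i-P_{i'}=(i-i')^2$, so $a_i$ is the unique winner. □

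Thus any finite sequence of winners can be assigned to consecutive intervals of noise levels, apart from arbitrarily small neighborhoods of the breakpoints. For example, one alternative can win in both limits while another wins throughout $[0.01,0.99]$.

The tournament model of [8] cannot reproduce this behavior. Its score for $a$ is $\prod_{b\ne a}(1+\varphi^{\Delta_{ab}})$. With four votes, the logarithm of the ratio of two scores is a linear combination of $1$, $\log u$, $\log(1+u)$ and $\log(1+u^2)$, where $u=\varphi^2$. Its derivative in $u$ has a numerator of degree at most three, so two alternatives can change order at most four times.

Our last result shows that, with more voters, the dependence on the noise can also be large in magnitude.

**Theorem 5.** *Let $f_1,\dots,f_k:[0,1]\to[0,1]$ be continuous functions that sum to $1$, and let $0<\eta<1$. There is a profile, with unrestricted numbers of votes and alternatives, such that $|p_\varphi(a_i)-f_i(\varphi)|\le\eta$ for all $i$ and all $\varphi\in(0,1-\eta]$.*

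*Proof.* Put $u=\varphi^2$. View the $f_i$ as functions of $u/(1+u)\in[0,1/2]$, extended by constants to $[0,1]$, and approximate them by Bernstein polynomials of a common degree. Multiplying by that power of $1+u$ gives polynomials in $u$ with nonnegative coefficients. After a small perturbation and a common scaling, we obtain polynomials $Q_i(u)$ with positive integer coefficients, including the constant term, such that $Q_i/\sum_{i'}Q_{i'}$ is uniformly within $\eta/2$ of $f_i$. Write $Q_i(u)=\sum_{\ell=1}^{n_i}u^{h_{i,\ell}}$, repeating exponents as needed, and set $h_{i,0}=0$.

Take one alternative $y$ and, for each $i$, a block of alternatives $c_{i,0},\dots,c_{i,n_i}$. Let $a_i=c_{i,0}$ and $b_i=c_{i,n_i}$. For a ranking $\sigma$, let $C_1$ count the pairs within a block that are out of their listed order, and let
$$C_2=\sum_{i\ne i'}\mathbb I[a_i\succ b_{i'}],\qquad C_3=\sum_i\big(2\,\mathbb I[b_i\succ y]-\mathbb I[a_i\succ y]\big),$$
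$$C_4=\sum_i\sum_{\ell=0}^{n_i-1}(h_{i,\ell+1}-h_{i,\ell})\,\mathbb I[c_{i,\ell}\succ y].$$
For a positive integer $K$, the function $C=K^3C_1+K^2C_2+KC_3+C_4$ is an integer combination of pairwise indicators. McGarvey's construction [15] changes any one margin by $2$ using two votes. It therefore gives a profile with $d(\Pi,\sigma)=2C(\sigma)+\text{const}$.

Call a ranking *good* if it minimizes $(C_1,C_2,C_3)$ lexicographically. Given $C_1=0$, each pair of blocks contributes at least $1$ to $C_2$, with equality exactly when one block entirely precedes the other. Given this too, $C_3$ is minimized exactly when $y$ lies inside the first block. So a good ranking is specified by an order of the blocks and a gap for $y$ in the first block. If block $i$ is first and $y$ lies between $c_{i,\ell-1}$ and $c_{i,\ell}$, then $C_4=h_{i,\ell}$.

After removing a common factor, the good rankings contribute $(k-1)!\,Q_i(u)\ge1$ to $\Gamma_\varphi(a_i)$, and nothing to any other alternative. As $K\to\infty$, the total contribution of the remaining rankings tends to zero uniformly on $\varphi\le1-\eta$. A sufficiently large $K$ proves the claim. □

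## 7 DISCUSSION

We have shown that the Kemeny and Borda limits of the most probable winner give little guidance about its behavior in between, and that no treatment of the noise level makes exact winner determination easy in the worst case. This supports the approach of Elkind and Shah of replacing the ranking model by a tractable one. Our hard profiles have exponentially small likelihood gaps, so they are consistent with the close agreement of the two models, and the small agnostic winner sets, observed in the experiments of [8].

Two questions remain open. First, our reduction needs tied pairs of alternatives, and hence an even number of voters. We do not know the complexity of the high-noise rule for two voters, or for an odd number $n\ge3$. Second, Elkind and Shah asked whether one can efficiently recognize that two alternatives have identical likelihood polynomials. Theorem 1 controls likelihoods only up to a tolerance, and does not settle this. An exact version of the theorem would.

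## References

[1] H. Azari Soufiani, D. C. Parkes, and L. Xia. A statistical decision-theoretic framework for social choice. In *Proc. of 28th NIPS*, pages 3185–3193, 2014.

[2] G. Bachmeier, F. Brandt, C. Geist, P. Harrenstein, K. Kardel, D. Peters, and H. G. Seedig. $k$-majority digraphs and the hardness of voting with a constant number of voters. *Journal of Computer and System Sciences*, 105:130–157, 2019.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[4] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[5] M. de Condorcet. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Imprimerie Royale, 1785.

[6] R. Curticapean. Count on CFI graphs for #P-hardness. In *Proc. of 35th SODA*, 2024.

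[7] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the web. In *Proc. of 10th WWW*, pages 613–622, 2001.

[8] E. Elkind and N. Shah. Electing the most probable without eliminating the irrational: Voting over intransitive domains. In *Proc. of 30th UAI*, 2014.

[9] L. Fortnow and N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 124(1):1–6, 1996.

[10] E. Hemaspaandra, H. Spakowski, and J. Vogel. The complexity of Kemeny elections. *Theoretical Computer Science*, 349(3):382–391, 2005.

[11] D. Hughes, K. Hwang, and L. Xia. Computing optimal Bayesian decisions for rank aggregation via MCMC sampling. In *Proc. of 31st UAI*, 2015.

[12] H. B. Hunt III, M. V. Marathe, V. Radhakrishnan, and R. E. Stearns. The complexity of planar counting problems. *SIAM Journal on Computing*, 27(4):1142–1167, 1998. arXiv:cs/9809017.

[13] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

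[14] C. L. Mallows. Non-null ranking models. *Biometrika*, 44:114–130, 1957.

[15] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.

[16] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[17] A. D. Procaccia, S. J. Reddi, and N. Shah. A maximum likelihood approach for selecting sets of alternatives. In *Proc. of 28th UAI*, pages 695–704, 2012.

[18] D. G. Saari. A dictionary for voting paradoxes. *Journal of Economic Theory*, 48(2):443–475, 1989.

[19] J. Simon. *On Some Central Problems in Computational Complexity*. PhD thesis, Cornell University, 1975.

[20] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20(5):865–877, 1991.

[21] H. P. Young. Condorcet's theory of voting. *The American Political Science Review*, 82(4):1231–1244, 1988.
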